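# Sharp Mixing Rates in Theorems of the Alternative for Nearly Convexlike Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nearly convexlike map allows two decisions to be mixed with one fixed weight $\alpha$. We study how fast $k$ rounds of mixing close the gap in the theorem of the alternative, assuming that the convexified problem on the starting set attains its minimum. For inequalities ordered by a cone with interior, the gap is at most $O(H(\alpha)^{-k})$ for algebraic $\alpha$, where $H$ is an explicit height. It has a superexponential bound for every transcendental $\alpha$, and the bound $\exp(-(\frac12+o(1))k^2)$ for almost every $\alpha$. The first and last rates are attained, along a subsequence, by every matrix game whose optimal strategy is unique and never reached exactly. If a cone constraint must hold exactly, then under interior and Slater-type conditions the worst-case rate is $\min(\alpha,1-\alpha)^k$.

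**Key words:** theorems of the alternative; set-valued maps; near convexlikeness; rate of convergence; heights

Near convexlikeness asks for convex combinations with a single weight $\alpha\in(0,1)$, as König did in Ref. 4 with $\alpha=1/2$. In Ref. 1, Huang, Li and Chen proved theorems of the alternative for set-valued maps with this property, continuing Refs. 2 and 3. Their conclusions are the same for all $\alpha$, because repeated mixing produces a dense set of weights (see Ref. 5). We ask how many rounds of mixing are needed, and whether some weights are better than others.

For bounded sets in finite dimension, the Shapley–Folkman lemma (see Ref. 6) bounds the error after $k$ rounds by $O(\max(\alpha,1-\alpha)^k)$. Pinch described the weights available after $k$ rounds in Ref. 7; Refs. 8 and 9 study mainly their discreteness for $\alpha\notin[0,1]$. The closest earlier work known to us is Ref. 10, where Näslund and Russell approximate a fair coin by $k$ tosses of a biased one. They found the exponential rate for rational $\alpha$, bounds on it for algebraic $\alpha$, and superexponential decay for almost all $\alpha$.

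In this paper, we find the exact rate for every algebraic weight and for almost every weight, and we prove superexponential decay for every transcendental weight. For inequality systems whose convexification attains its minimum, accuracy $\delta$ takes at most $\log(1/\delta)/\log H(\alpha)+O(1)$ rounds when $\alpha$ is algebraic, and at most $(1+o(1))\sqrt{2\log(1/\delta)}$ rounds for almost every $\alpha$. The classical weight $1/2$ has the slowest rate of all. The arithmetic gain can be lost when a constraint must hold exactly.

## 1 Notations and Preliminaries

Let $Y_1,Y_2$ be real linear topological spaces, with convex cones $Y_{1+}\ne Y_1$ and $Y_{2+}$ containing the origin. Fix $u\in\operatorname{int}Y_{1+}$. The cone $Y_{2+}$ may have empty interior. Write $Y_+=Y_{1+}\times Y_{2+}$, with dual cone $Y_+^*$. The Gerstewitz functional
$$\tau(y)=\inf\{s: su-y\in\operatorname{int}Y_{1+}\}$$
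is finite, continuous, sublinear and monotone. Moreover, $\tau(y)<s$ iff $su-y\in\operatorname{int}Y_{1+}$.

Let $f:D\to2^{Y_1}$ and $g:D\to2^{Y_2}$ have nonempty values, and put $F(x)=f(x)\times g(x)$. Throughout,
$$0<\alpha<1,\qquad \beta=\min(\alpha,1-\alpha),\qquad r=\alpha/(1-\alpha).$$

**Definition 1.1** (See Ref. 1) $F$ is *nearly convexlike with weight $\alpha$* if there is a binary operation $*$ on $D$ with
$$\alpha F(x)+(1-\alpha)F(x')\subset F(x*x')+Y_+,\qquad\forall\,x,x'\in D.$$
Given a nonempty $D_0\subset D$, the decisions available after each round are $D_{k+1}=D_k\cup\{x*x':x,x'\in D_k\}$.

For a subset $A$ of a linear space, put $A^{(0)}=A$ and $A^{(k+1)}=\alpha A^{(k)}+(1-\alpha)A^{(k)}$. These sets increase with $k$. Let $V_k=\{0,1\}^{(k)}\subset\mathbb R$. A binary word of length $k$ with $i$ ones has *mass* $\alpha^i(1-\alpha)^{k-i}$.

For a polynomial $p=\sum_{i=0}^kb_iz^i$, put
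$$[p]_k=\frac{p(r)}{(1+r)^k}=\sum_i b_i\alpha^i(1-\alpha)^{k-i},\qquad \|p\|_k=\max_i|b_i|\Big/\binom ki .$$
Then $[pq]_{k+l}=[p]_k[q]_l$, and $\|pq\|_{k+l}\le\|p\|_k\|q\|_l$ by Vandermonde's identity. The next lemma follows by induction on $k$.

**Lemma 1.1** (See Ref. 7 for $V_k$) The points of $A^{(k)}$ are obtained by assigning a point of $A$ to each word of length $k$ and summing with the masses as coefficients. In particular,
$$V_k=\Big\{\Big[\sum b_iz^i\Big]_k: b_i\in\mathbb Z,\ 0\le b_i\le\binom ki\Big\}.$$
In the setting of Definition 1.1, $(F(D_0)+Y_+)^{(k)}\subset F(D_k)+Y_+$.

By Stirling's formula,
$$|V_k|\le\prod_{i=0}^k\Big(1+\binom ki\Big)=\exp\big(k^2/2+O(k\log k)\big),\tag1$$
with equality when $\alpha$ is transcendental.

Let $\mu$ be the rotation-invariant probability measure on $\mathbb C$ with $\mu\{|\zeta|\le \rho\}=\rho/(1+\rho)$. Direct integration gives
$$\int\log|z-\zeta|\,d\mu(\zeta)=\log(1+|z|),\qquad\int\log(1+|\zeta|)\,d\mu(\zeta)=1.\tag2$$
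For $p=a\prod_{j=1}^d(z-\theta_j)\neq0$, define
$$h(p)=\log|a|+\sum_j\log(1+|\theta_j|)=\int\log|p|\,d\mu .$$
The function $h$ is additive on products, and the absolute values of the coefficients of $p$ sum to at most $e^{h(p)}$. If $p\in\mathbb Z[z]$ and $p(0)\ne0$, then $e^{h(p)}\ge2^d|a\,p(0)|^{1/2}\ge2^d$. So $d\le2h(p)$, and only finitely many such $p$ have $h(p)$ below a given bound.

**Definition 1.2** If $\alpha$ is algebraic, with primitive minimal polynomial $a_0\prod_j(z-\alpha_j)$, put
$$H=H(\alpha)=|a_0|\prod_j\big(|\alpha_j|+|1-\alpha_j|\big).$$
Call $\alpha$ *typical* if it is transcendental and for every $\varepsilon>0$ there is $C$ such that
$$-\log|p(r)|\le(\tfrac12+\varepsilon)h(p)^2+Ch(p),\qquad\forall\,p\in\mathbb Z[z],\ p(0)\ne0 .$$
A positive sequence $\rho_k$ *has the rate of $\alpha$* if it satisfies whichever of the following apply:

1) $\rho_k=O(H^{-k})$, when $\alpha$ is algebraic;
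2) $\rho_k^{1/k}\to0$, when $\alpha$ is transcendental;
3) $\limsup k^{-2}\log\rho_k\le-\frac12$, when $\alpha$ is typical.

For algebraic $\alpha$, the primitive minimal polynomial of $r$ is $m_r=\pm a_0\prod((1-\alpha_j)z-\alpha_j)$. Write it as $a\prod_{j=1}^d(z-r_j)$, with $a>0$ and $r_1=r$. Then
$$H=e^{h(m_r)}=a\prod(1+|r_j|)=|m_r(0)|\prod(1+|r_j|^{-1})\ge1/\beta .$$
Hence every sequence with the rate of $\alpha$ is $O(\beta^k)$. For rational $\alpha$, $H$ is the denominator. Since $H\ge2^d$, the minimum $H=2$ occurs only at $\alpha=1/2$.

The algebraic case of the next lemma is Liouville's argument, used in a similar way by Garsia in Ref. 11.

**Lemma 1.2** Fix $B\ge1$. Let $p\in\mathbb Z[z]$ have degree at most $k$, with $\|p\|_k\le B$ and $p(r)\ne0$. If $\alpha$ is algebraic of degree $d$, then $|[p]_k|\ge B^{1-d}H^{-k}$. If $\alpha$ is typical, then $|[p]_k|\ge\exp(-(\frac12+o(1))k^2)$, uniformly in $p$.

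**Proof** We have $|p(z)|\le B(1+|z|)^k$. In the algebraic case, $a^k\prod p(r_j)$ is a nonzero integer. Thus, regardless of $B$,
$$\prod_{j=1}^d\frac{|p(r_j)|}{(1+|r_j|)^k}\ge H^{-k},\tag3$$
and the first bound follows. In the typical case, write $p=z^iP$ with $P(0)\ne0$. Then $h(P)\le k+\log B$ by (2), and $|[p]_k|=|P(r)|e^{O(k)}$. Definition 1.2 gives the second bound. ∎

## 2 Lemmas on the Weights

Lower bounds of the form $\exp(-Ck^2)$ at almost every point are known for integer polynomials with degree and logarithmic height of order $k$ (see Refs. 13 and 14). We need the sharp constant for $h$. The case distinction in Step 3 below adapts Sprindžuk's method of essential and inessential domains from Ref. 12.

**Lemma 2.1** Almost every $\alpha\in(0,1)$ is typical.

**Proof** Fix a compact interval $I\subset(0,\infty)$ and $0<\varepsilon\le1/10$. Put $\omega=\varepsilon^2/10$ and $\kappa=\frac12+3\varepsilon$. For transcendental $x\in I$, write $L(p)=-\log|p(x)|$. It suffices to show that for almost every such $x$ there is $C$ with
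$$L(p)\le\kappa h(p)^2+Ch(p),\qquad\forall\,p\in\mathbb Z[z],\ p(0)\ne0.\tag4$$

Let $\mathcal P_k$ consist of the nonconstant irreducible $p\in\mathbb Z[z]$ with positive leading coefficient, $p(0)\ne0$ and $h(p)\le k$. Their degrees are at most $2k$. Below, $k$ is large and implied constants depend only on $I$ and $\varepsilon$.

*Step 1. A resultant bound.* For $\eta\ge0$, put
$$K_\eta(z,\zeta)=\log\frac{\sqrt{|z-\zeta|^2+\eta^2(1+|z|^2)(1+|\zeta|^2)}}{(1+|z|)(1+|\zeta|)} .$$
For $\eta>0$, this kernel is continuous on the square of the Riemann sphere. By (2), $\int K_0(z,\zeta)\,d\mu(\zeta)=-1$ for all $z$, including $\infty$. By monotone convergence and Dini's theorem, we can fix $\eta\in(0,1)$ with
$$-1\le\int K_\eta(z,\zeta)\,d\mu(\zeta)\le-1+\omega,\qquad\forall\,z .$$

Up to continuous functions of one variable, $2K_\eta$ equals
$$\log(1+\chi^2/\eta^2)=\int_0^\infty(1-e^{-t\chi^2})e^{-t\eta^2}\frac{dt}t,$$
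where $\chi$ is the chordal distance. Gaussian kernels on $\mathbb R^3$ are positive definite. So $\iint K_\eta\,d(\nu-\mu)\,d(\nu-\mu)\le0$ for every probability measure $\nu$, and therefore $\iint K_\eta\,d\nu\,d\nu\le-1+2\omega$.

Divide the sphere into finitely many cells so that $K_\eta$ oscillates by at most $\omega$ on each product of two cells. Two polynomials have the same *type* if they have equally many roots in every cell. There are $k^{O(1)}$ types in $\mathcal P_k$.

Let $p\ne q$ in $\mathcal P_k$ have the same type, with degree $d$ and roots $\theta_i,\theta_j'$. Taking $\nu$ uniform on the roots of $p$, we get $\sum_{i,j} K_\eta(\theta_i,\theta_j')\le(-1+3\omega)d^2$. Also,
$$0\le\log|\operatorname{Res}(p,q)|=d\,h(p)+d\,h(q)+\sum_{i,j}K_0(\theta_i,\theta'_j).$$
Since $K_\eta-K_0\ge\log^+(\eta/|z-\zeta|)$, it follows that
$$\sum_{i,j}\log^+\frac{\eta}{|\theta_i-\theta_j'|}\le2dk-d^2+3\omega d^2\le(1+12\omega)k^2.\tag5$$

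*Step 2. Division into classes.* Consider
$$G(z)=z^{ml}+2\sum_{j=0}^{m-1}\binom mj^lz^{jl}.$$
It is irreducible by Eisenstein's criterion, and $G\ge1$ on $I$. Let $\nu$ be the uniform probability measure on its roots.

Fix $m$ and let $l\to\infty$. On any fixed circle about $0$ whose radius is not among the numbers $j/(m+1-j)$, $1\le j\le m$, one term of $G$ dominates. By Rouché's theorem, exactly $l$ roots approach each of these $m$ exceptional circles. The roots are invariant under rotation by $2\pi/l$, so $\nu$ tends to the average $\mu_m$ of the uniform measures on these circles.

As $m\to\infty$, we have $\mu_m\to\mu$ weakly and
$$\int\log(1+|z|)\,d\mu_m=\frac1m\log\frac{(m+1)^m}{m!}\to1 .$$
We may therefore fix $m$ such that, for all large $l$ and all $\zeta$,
$$\Big|\int\log(1+|z|)\,d\nu-1\Big|\le\omega,\qquad\int K_\eta(z,\zeta)\,d\nu(z)\le-1+2\omega .$$
Take $l=\lfloor\varepsilon k/m\rfloor$. Then $n=\deg G=\varepsilon k+O(1)$ and $h(G)\ge(1-\omega)n$.

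For each type, choose one member, with roots $\theta_i$, and put
$$\Phi(z)=k+\sum_i\big(K_\eta(z,\theta_i)+\omega+\log(1+|z|)\big).$$
All members $p$ of the type satisfy $\log|p|\le\Phi$. Moreover, $\int\Phi\,d\mu\le(1+4\omega)k$ and $\int\Phi\,d\nu\le(1+8\omega)k$.

Give the $n$-dimensional space $\mathbb R[z]/(G)$ the norm $\max_{G(\zeta)=0}|p(\zeta)|e^{-\Phi(\zeta)}$. The residues of the members of the type lie in the unit ball. If $p$ and $q$ have different residues, then $\prod_{G(\zeta)=0}|p(\zeta)-q(\zeta)|\ge1$, so the residues are at distance at least $e^{-(1+8\omega)k}$. By comparing volumes, there are at most $(1+2e^{(1+8\omega)k})^n$ residues.

Thus $\mathcal P_k$ splits into at most $e^{(\varepsilon+\omega)k^2}$ *classes*, each with one type and one residue. For $p\ne q$ in one class, write $p-q=z^iGP$ with $P\in\mathbb Z[z]$ and $P(0)\ne0$. Since $h(P)\le\log2+\int\Phi\,d\mu-h(G)$, we obtain
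$$h(P)\le(1-\varepsilon+5\omega)k,\qquad L(P)\ge\min(L(p),L(q))-O(k).\tag6$$

*Step 3. Exceptional sets.* Put $c=\eta/2$ and $\sigma=(\varepsilon+2\omega)k^2$. For $p\in\mathcal P_k$ and $s\ge0$, let
$$S_p(x,s)=\sum_i\log^+\frac{c}{\max(s,|x-\theta_i|)} .$$
The function $\log(\max(c,|x-\theta|)/(1+|\theta|))$ is bounded on $I\times\mathbb C$. Hence $L(p)=S_p(x,0)+O(k)$.

Let $T$ be an integer with $(\frac12+\varepsilon)k^2\le T\le k^4$. Call $(p,x)$ *marked at level $T$* if $S_p(x,0)\ge T+\sigma$. There is then a unique $s\in(0,c)$ with $S_p(x,s)=T$. Let $N$ be the number of roots at distance less than $s$ from $x$. We have
$$\sigma\le\sum_{|x-\theta_i|<s}\log\frac s{|x-\theta_i|}.$$
So $N\ge1$, some root is within $se^{-\sigma/N}$ of $x$, and $s\ge ce^{-T}$.

Attach to the marked pair the half-open dyadic interval $J\ni x$ with $|J|\le s<2|J|$. The sum of $|J|$ over all possible $(T,J)$ is $k^{O(1)}$. If $(p,x)$ and $(q,x')$ are marked with the same $(T,J)$, the triangle inequality gives
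$$S_p(x,3|J|)\ge T-2k\log3,\qquad S_q(x,3|J|)\ge T-2k\log3.\tag7$$
We discard two sets of points $x$.

(a) *Points of marked pairs with $N\ge2$.* Suppose that $(p,x)$ and $(q,x')$ are two such pairs, with the same $(T,J)$ and with $p\ne q$ of the same type. Let $N_p(y),N_q(y)$ count their roots within distance $y$ of $x$. For $y\ge3|J|$ both counts are at least $2$, so $N_pN_q\ge N_p+N_q$. By (7), the left side of (5) is at least
$$\int_0^cN_pN_q\frac{dy}y\ge S_p(x,3|J|)+S_q(x,3|J|)\ge(1+2\varepsilon)k^2-O(k).$$
This contradicts (5). So $p$ is determined by its type and by $(T,J)$. The points in (a) therefore have outer measure at most $k^{O(1)}e^{-\sigma/(2k)}$.

(b) *Points of marked pairs $(p,x)$ with $N=1$ such that no other member of the class of $p$ has a marked pair with the same $(T,J)$.* Here $p$ is determined by its class and by $(T,J)$. These points have outer measure at most $k^{O(1)}e^{(\varepsilon+\omega)k^2-\sigma}=k^{O(1)}e^{-\omega k^2}$.

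Both bounds are summable in $k$. Also, $|\mathcal P_k|\le(2e^k+1)^{2k+1}$. By the Borel–Cantelli lemma, for almost every $x$ and all large $k$, the point $x$ avoids (a) and (b) and is at distance at least $e^{-3k^2}$ from all roots of members of $\mathcal P_k$. In particular, $S_p(x,0)\le6k^3$.

*Step 4. Descent.* Fix such an $x$. For large $k$ and $p\in\mathcal P_k$, put $T=\lfloor S_p(x,0)-\sigma\rfloor$. If $T<(\frac12+\varepsilon)k^2$, then
$$L(p)\le(\tfrac12+2\varepsilon+3\omega)k^2.\tag8$$
Otherwise $(p,x)$ is marked. Since $x$ avoids (a) and (b), another member $q$ of its class satisfies (7), and so $L(q)\ge T-O(k)$. By (6), there is $P\in\mathbb Z[z]$ with $P(0)\neq0$ and
$$h(P)\le(1-\varepsilon+5\omega)k,\qquad L(p)\le L(P)+(\varepsilon+3\omega)k^2.\tag9$$

Take $k_0$ large, and choose $C\ge0$ so that (4) holds whenever $h(p)\le k_0$. This is possible because only $p=\pm1$ has $h(p)=0$. Suppose that (4) fails, and take a counterexample $p$ with least $h(p)$. It is nonconstant, and it is irreducible because $L$ and $h$ are additive. So, up to sign, $p\in\mathcal P_k$ with $k=\lceil h(p)\rceil$.

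In case (9), $P$ satisfies (4) by minimality, and
$$\kappa(1-\varepsilon+5\omega)^2+\varepsilon+3\omega\le\kappa-5\varepsilon^2+13\omega<\kappa-\varepsilon^2 .$$
Thus each of (8) and (9) gives $L(p)\le(\kappa-\varepsilon^2)k^2+Ch(p)$. For large $k_0$ this implies (4), a contradiction. ∎

**Lemma 2.2** Let $\kappa>0$. There is a sequence $\rho_k$ with the rate of $\alpha$ such that, for all large $k$ and all $t\in[0,1]$, some $p=\sum_{i=1}^{k-1}b_iz^i\in\mathbb Z[z]$ satisfies
$$|[p]_k-t|\le\rho_k,\qquad\Big|b_i-t\binom ki\Big|\le\kappa\binom ki\quad(1\le i\le k-1).$$

**Proof** *1) Algebraic $\alpha$.* Let $W_k$ be the real span of $z,\dots,z^{k-1}$, and put
$$E_k(p)=\big(p(r_j)/(1+|r_j|)^k\big)_{j=1}^d .$$
This maps $W_k$ into the $d$-dimensional real space $X\subset\mathbb C^d$ of vectors having conjugate entries at complex conjugate roots.

First we show that, for large $k$,
$$\forall\,y\in X\ \ \exists\,p\in W_k:\quad E_k(p)=y,\quad\|p\|_k\le2d\,|y|_\infty .\tag{10}$$
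Write $\pi_j=|r_j|/(1+|r_j|)$ and $\zeta_j=r_j/|r_j|$. Choose a closed interval $I_j\subset(0,1)$ with $\pi_j$ in its interior and containing no $\pi_l\ne\pi_j$. Put $q_j=\sum_{i/k\in I_j}\binom ki\zeta_j^{-i}z^i$. Then $\|q_j\|_k\le1$ and
$$E_k(q_j)_l=\sum_{i/k\in I_j}\binom ki\pi_l^i(1-\pi_l)^{k-i}(\zeta_l/\zeta_j)^i .$$
By the law of large numbers, this tends to $0$ if $\pi_l\ne\pi_j$. Otherwise it equals $(1-\pi_l+\pi_l\zeta_l/\zeta_j)^k+o(1)$. The roots are distinct, so the matrix $(E_k(q_j)_l)$ tends to the identity. Inverting it and taking real parts of coefficients proves (10).

Next, $\Gamma_k=E_k(W_k\cap\mathbb Z[z])$ is a lattice in $X$ for $k>d$. By Gauss's lemma, $\sum_{i=1}^{n}\mathbb Zr^i$ has index $a$ in $\sum_{i=1}^{n+1}\mathbb Zr^i$ when $n\ge d$. So the covolume of $\Gamma_k$ is a fixed multiple of $H^{-k}$. For $\varepsilon>0$, consider the body
$$B_k=\{y\in X:|y_1|\le\tfrac12\varepsilon^{1-d}H^{-k},\ |y_j|\le\varepsilon\ (j\ge2)\}.$$
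Its volume is also a fixed multiple of $H^{-k}$, and by (3) it contains no nonzero point of $\Gamma_k$. Minkowski's second theorem then bounds all its successive minima. Hence every translate of $C_1B_k$ meets $\Gamma_k$, where $C_1$ depends only on $\alpha$. Fix $\varepsilon=\kappa/(4dC_1)$.

Put $p_0=t\sum_{i=1}^{k-1}\binom kiz^i$. Choose $p_1\in W_k\cap\mathbb Z[z]$ with
$$E_k(p_1)\in(t,E_k(p_0)_2,\dots,E_k(p_0)_d)+C_1B_k .$$
Then $|[p_1]_k-t|=O(H^{-k})$, and $|E_k(p_1-p_0)|_\infty\le C_1\varepsilon$ for large $k$, uniformly in $t$. By (10), there is $p_2\in W_k$ with $\|p_2\|_k\le\kappa/2$ and $E_k(p_0+p_2-p_1)=0$. Thus $p_0+p_2-p_1=z\,m_rq$ for a real polynomial $q$.

Round the coefficients of $q$ to the nearest integers to get $\tilde q$, and let $p=p_1+z\,m_r\tilde q$. Then $p\in W_k\cap\mathbb Z[z]$ and $[p]_k=[p_1]_k$. The coefficients of $p$ differ from those of $p_0+p_2$ by at most $H$. Since $\binom ki\ge k$ for $0<i<k$, we get $\|p-p_0\|_k\le\kappa/2+H/k\le\kappa$.

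*2) Transcendental $\alpha$.* We construct values $[q]_n$ at all scales down to the required accuracy. Let
$$\Lambda_n=\{-\log|[q]_n|:0\ne q\in\mathbb Z[z],\ \deg q\le n,\ \|q\|_n\le1\},\qquad\varphi(n)=\max\Lambda_n .$$
These finite sets lie in $[0,\infty)$ and satisfy $\Lambda_n+\Lambda_l\subset\Lambda_{n+l}$. The set $\Lambda_1$ contains $0$ and $\gamma=\log(1/\alpha)$. By (1) and the pigeonhole principle, $\varphi(n)\ge(\frac12+o(1))n^2$.

Let $\ell(s)$ be the least $n$ such that $\Lambda_n$ meets $[s'-\gamma,s']$ for every $s'\in[0,s]$. It is finite and nondecreasing. Division of $s'$ by $\varphi(n)$ with remainder gives
$$\ell(s)\le ns/\varphi(n)+\ell(\varphi(n))$$
for every $n\geq1$. Hence $\ell(s)=o(s)$.

If $\alpha$ is typical, Lemma 1.2 gives $\varphi(n)\sim n^2/2$. Fix $0<\varepsilon<1$. For $s'\le s$, take the largest $n$ with $\varphi(n)\le s'$. When $s$ is large, we have $n\le(1+\varepsilon)\sqrt{2s}$ and $s'-\varphi(n)<\varphi(n+1)-\varphi(n)\le\varepsilon^2s$. Therefore
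$$\ell(s)\le(1+\varepsilon)\sqrt{2s}+\ell(\varepsilon^2s).$$
Iterating and then letting $\varepsilon\to0$, we find $\ell(s)\le(1+o(1))\sqrt{2s}$.

Now let $j=\lceil\sqrt k\,\rceil$ and $n=k-2j$. Let $s_k$ be the largest integer $s\le k^2$ with $\ell(s)\le n$. By these estimates, $\rho_k=e^{\gamma-s_k}$ has the rate of $\alpha$. For $0\le l\le s_k$, choose $q_l\in\mathbb Z[z]$ with $\|q_l\|_n\le1$ and $e^{-l}\le[q_l]_n\le e^{\gamma-l}$.

Put $p_0=\sum_{i=1}^{k-1}\lfloor t\binom ki\rfloor z^i$. Then $0\le t-[p_0]_k\le(k+1)(1-\beta)^k$. So for large $k$,
$$y=(t-[p_0]_k)/(\alpha(1-\alpha))^j\in[0,1].$$
Successive division with remainder gives integers $0\le c_l\le e^{\gamma+1}$ with $0\le y-\sum c_l[q_l]_n\le\rho_k$.

Take $p=p_0+z^j\sum c_lq_l$. It involves only $z,\dots,z^{k-1}$. Since $[z^j]_{2j}=(\alpha(1-\alpha))^j$ and $\|z^j\|_{2j}\le2^{-j}$, we have
$$|[p]_k-t|\le\rho_k,\qquad\|p-p_0\|_k\le2^{-j}(k^2+1)e^{\gamma+1}\to0 .$$
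The rounding in $p_0$ adds at most $1/k$ to the normalized coefficient errors, so $p$ is as required. ∎

**Lemma 2.3** Let $\lambda_1,\dots,\lambda_n>0$ have sum $1$. There is a sequence $\rho_k$ with the rate of $\alpha$ for which the following hold.

1) For all large $k$ there are numbers $|\delta_j|\le\rho_k$ with $\sum_j(\lambda_j+\delta_j)A\subset A^{(k)}$ for every $A$.

2) For each fixed $l$ and all large $k$, with $w=\beta^{k-l}$, there are numbers $|\delta_j|\le\rho_k$ with
$$\sum_j((1-w)\lambda_j+\delta_j)A+wA^{(l)}\subset A^{(k)}\quad\text{for every }A .$$

**Proof** Put $w=0$ in case 1). In both cases we may assume $w\le1/2$. Apply Lemma 2.2 with $\kappa=\min_j\lambda_j/(2n)$ to each $t=(1-w)\lambda_j$, $j<n$. The resulting coefficients $b_{ij}$ are nonnegative, and $\sum_{j<n}b_{ij}\le(1-\lambda_n/2)\binom ki$.

Put $b_{ij}$ words with $i$ ones into group $j$, and all remaining words into group $n$. Assign one point of $A$ to each group. Lemma 1.1 gives 1), after $\rho_k$ is multiplied by $n$.

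For 2), consider the $2^l$ words beginning with $k-l$ copies of a letter of mass $\beta$. Group $n$ contains both constant words and at least $\lambda_nk/2$ words with $i$ ones for each $0<i<k$. So for large $k$ we may arrange that it contains these $2^l$ words. Remove them from the group and assign points to them freely. They contribute $wA^{(l)}$. ∎

## 3 Theorems of the Alternative

Let $F$ be nearly convexlike with weight $\alpha$, and fix $*$ and $D_0$. For $s\in\mathbb R$, consider the systems of Ref. 1 with $f$ shifted by $su$:

**System 1$(s,k)$** $\ \exists\,x\in D_k$ s.t. $(su-f(x))\cap\operatorname{int}Y_{1+}\ne\varnothing$ and $-g(x)\cap Y_{2+}\ne\varnothing$;

**System 2$(s)$** $\ \exists\,(y_1^*,y_2^*)\in Y_+^*\setminus\{0\}$ s.t. $\langle y_1-su,y_1^*\rangle+\langle y_2,y_2^*\rangle\ge0$ for all $(y_1,y_2)\in F(D_0)$.

The *convexified problem* is
$$\bar s=\min\{\tau(y_1):(y_1,y_2)\in\operatorname{conv}F(D_0),\ -y_2\in Y_{2+}\}.\tag{11}$$
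Its minimum is attained, for example, if it is feasible, $\operatorname{conv}F(D_0)$ is compact and $Y_{2+}$ is closed. The *gap after $k$ rounds* is
$$\Delta_k=\inf\{s:\text{System 1}(s,k)\text{ has a solution}\}-\bar s .$$
It can be negative, since $*$ may do better than Definition 1.1 requires. Constants below may depend on all the data except $k$.

**Theorem 3.1** (Exact constraints) Suppose that the minimum in (11) is attained, that $\operatorname{int}(F(D_0)+Y_+)\ne\varnothing$, and that System 2 has no solution with $y_1^*=0$.

1) System 2$(s)$ has a solution iff $s\le\bar s$.

2) There is $C$ such that $\Delta_k\le C\beta^k$ for all large $k$.

For every $\alpha$, there are data satisfying these hypotheses with $\Delta_k\ge\beta^k$ for all $k$.

**Proof** Let $\bar y$ attain (11), and put $M=F(D_0)+Y_+$.

1) The point $(\bar su,0)$ is not interior to $\operatorname{conv}M$, for otherwise (11) would have a smaller value. The separation theorem gives a solution of System 2$(\bar s)$, and this also solves the system for smaller $s$. If $s>\bar s$, then $su-\bar y_1\in\operatorname{int}Y_{1+}$. Any solution would have $y_1^*\ne0$, and hence $\langle\bar y_1-su,y_1^*\rangle+\langle\bar y_2,y_2^*\rangle<0$. This is impossible for $\bar y\in\operatorname{conv}F(D_0)$.

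2) By 1) and the separation theorem, $\hat y=((\bar s+1)u,0)$ is interior to $\operatorname{conv}M$. So it is a convex combination $\sum\lambda_jv_j$ of points of $M$, with positive coefficients and with $v_1\in\operatorname{int}M$. Take the $\delta_j$ of Lemma 2.3, part 1). As $k\to\infty$,
$$\Big(\hat y-\sum_{j\ge2}(\lambda_j+\delta_j)v_j\Big)\Big/(\lambda_1+\delta_1)\to v_1 .$$
Hence $\hat y\in\operatorname{int}M^{(l_0)}$ for some $l_0$. Choose a neighborhood $U$ of $0$ with $\hat y+U\subset M^{(l_0)}$.

Next write $\bar y$ as a convex combination of points $y^j\in F(D_0)$ with positive coefficients, and apply Lemma 2.3 to these coefficients. Its sequence satisfies $\rho_k\le C_0\beta^k$. Fix $l\ge l_0$ so large that $\sum t_jy^j\in U$ whenever all $|t_j|\le C_0\beta^l$. With $w=\beta^{k-l}$, part 2) of that lemma gives, for large $k$,
$$(1-w)\bar y+\sum\delta_jy^j+w(\hat y+U)\subset M^{(k)},\qquad-\sum\delta_jy^j\in wU .$$
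By Lemma 1.1, $(1-w)\bar y+w\hat y\in F(D_k)+Y_+$. So some $x\in D_k$ and $(y_1,y_2)\in F(x)$ satisfy $\tau(y_1)\le\bar s+w$ and $-y_2\in Y_{2+}$. Thus $\Delta_k\le\beta^{k-l}$.

For the last assertion, take $Y_1=Y_2=\mathbb R$, $Y_{1+}=[0,\infty)$, $Y_{2+}=\{0\}$ and $u=1$. Let $D$ be the standard simplex in $\mathbb R^3$, with vertex set $D_0$ and $x*x'=\alpha x+(1-\alpha)x'$. Choose $t\in(0,1)\setminus\bigcup V_k$, and put
$$f(x)=\{x_3\},\qquad g(x)=-tx_1+(1-t)x_2+[-x_3,x_3].$$
The hypotheses hold, with $\bar s=0$. The coordinates of points of $D_k$ lie in $V_k$. If $x\in D_k$ and $0\in g(x)$, then $x_3\ne0$, since otherwise $x_2=t$. Therefore $x_3\ge\beta^k$. ∎

We now drop the constraint $g$, as in Theorem 2.2 of Ref. 1. The cone $Y_{1+}$ may still encode any number of inequalities, all relaxed by the tolerance $su$.

**Theorem 3.2** (Alternative theorem with rates) Let $Y_2=\{0\}$, and suppose that the minimum in (11) is attained. For $s\le\bar s$, System 2$(s)$ has a solution. For $s>\bar s$ it has none, and System 1$(s,k)$ has a solution whenever $\Delta_k<s-\bar s$. As $k\to\infty$:

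1) if $\alpha$ is algebraic, then $\Delta_k\le C\,H(\alpha)^{-k}$ for some $C$;

2) if $\alpha$ is transcendental, then $\max(\Delta_k,0)^{1/k}\to0$;

3) if $\alpha$ is typical, and hence for almost every $\alpha$, then $\Delta_k\le\exp(-(\frac12+o(1))k^2)$.

**Proof** The other hypotheses of Theorem 3.1 now hold automatically, which gives the assertions about System 2. The assertion about System 1 follows from the definition of $\Delta_k$.

Write a minimizer of (11) as $\sum\lambda_jy^j$, with $\lambda_j>0$ and $y^j\in f(D_0)$. By Lemmas 2.3 and 1.1, $\sum(\lambda_j+\delta_j)y^j\in f(D_k)+Y_{1+}$ with $|\delta_j|\le\rho_k$. Since $\tau$ is monotone and sublinear,
$$\Delta_k\le\rho_k\sum_j\big(|\tau(y^j)|+|\tau(-y^j)|\big).$$
Definition 1.2 and Lemma 2.1 now give 1)–3). ∎

**Remark 3.1** The same bounds hold for the nearly subconvexlike maps of Ref. 1, where each mixing has an error $\varepsilon u'$ with $u'$ fixed and $\varepsilon>0$ at our disposal. Indeed, $k\varepsilon u'+f(D_0)^{(k)}\subset f(D_k)+Y_{1+}$, and one takes $\varepsilon=e^{-k^2}$ in a run of $k$ rounds.

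**Theorem 3.3** (Sharpness) Let $D$ be the standard simplex in $\mathbb R^n$, with vertex set $D_0$ and $x*x'=\alpha x+(1-\alpha)x'$. Let $f(x)=\{Qx\}$ for a real $m\times n$ matrix $Q$, with $Y_{1+}=\mathbb R^m_+$, $u=(1,\dots,1)$ and $Y_2=\{0\}$. Suppose that $\max_i(Qx)_i$ has a unique minimizer $\bar x$ on $D$, and that $\bar x\notin\bigcup D_k$.

1) If $\alpha$ is algebraic, then $0<\limsup H^k\Delta_k<\infty$.

2) If $\alpha$ is typical, then $\limsup k^{-2}\log\Delta_k=-\frac12$.

**Proof** Theorem 3.2 gives the upper bounds. The objective is convex and piecewise linear on a polytope, and its minimizer is unique. So $\max_i(Qx)_i-\bar s\ge c|x-\bar x|_\infty$ on $D$ for some $c>0$.

Let $x^k$ minimize the objective on $D_k$, and let $\xi_k$ be the least distance between distinct points of $V_k$. Suppose that $\Delta_k<c\,\xi_{k+1}/2$ for all large $k$. Then $|x^{k+1}-x^k|_\infty<\xi_{k+1}$. Both points have coordinates in $V_{k+1}$, so they coincide. Thus $x^k$ is eventually constant and tends to $\bar x$, contrary to $\bar x\notin\bigcup D_k$.

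Therefore $\Delta_k\ge c\,\xi_{k+1}/2$ infinitely often. Lemma 1.2 with $B=1$ bounds $\xi_{k+1}$ from below as required. ∎

Finally, for $0<t<1$ put $\Delta_k(t)=\operatorname{dist}(t,V_k)$. This is the gap of the game $f(x)=\{(x_2-t,\,t-x_2)\}$ with $n=2$. It is also the least error with which an event determined by $k$ tosses of an $\alpha$-coin can have probability $t$. The problem of Ref. 10 is the case $t=1/2$.

**Corollary 3.1**

1) If $\alpha$ is algebraic and $t\notin\bigcup V_k$ is rational, then $H^k\Delta_k(t)$ stays between two positive constants.

2) If $\alpha$ is transcendental, then $\Delta_k(t)^{1/k}\to0$. If $\alpha$ is typical and $t$ is rational, then $\log\Delta_k(t)\sim-k^2/2$.

3) For every $\alpha$ and almost every $t$, $\liminf k^{-2}\log\Delta_k(t)\ge-\frac12$.

4) If $t$ is irrational and $\psi(k)/k\to\infty$, then some transcendental $\alpha$ has $\Delta_k(t)>e^{-\psi(k)}$ infinitely often.

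**Proof** The upper bounds come from Theorem 3.2. Let $t$ be rational with denominator $B$, and let $[p]_k\in V_k$ be as in Lemma 1.1. The polynomial $Bp-Bt(1+z)^k$ has integer coefficients and norm at most $B$. It is nonzero, because $p(0)\in\{0,1\}$. Under the hypotheses of 1) or 2) it does not vanish at $r$, so Lemma 1.2 gives the lower bounds.

Part 3) follows from (1) and the Borel–Cantelli lemma.

For 4), consider the set of $\alpha$ for which $\Delta_k(t)>e^{-\psi(k)}$ for some $k\ge n$. It is open, and by Theorem 3.3 it contains every rational number in $(0,1)$. By Baire's theorem, the intersection of these sets over $n$ contains a transcendental number. ∎

Parts 3) and 4) show that no weight has a better worst-case rate than a typical one, and that part 2) of Theorem 3.2 cannot be improved for all transcendental weights at once.

## References

[1] Huang, Y. W., Li, Z. M., and Chen, Z. D. Theorems of the Alternative for Nearly Convexlike Set-Valued Maps[J]. Journal of Chongqing Jianzhu University, 2000, (4): 61–64

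[2] Illés, T., and Kassay, G. Theorems of the Alternative and Optimality Conditions for Convexlike and General Convexlike Programming[J]. Journal of Optimization Theory and Applications, 1999, 101(2): 243–257

[3] Li, Z. A Theorem of the Alternative and Its Application to the Optimization of Set-Valued Maps[J]. Journal of Optimization Theory and Applications, 1999, 100(2): 365–375

[4] König, H. Über das von Neumannsche Minimax-Theorem[J]. Archiv der Mathematik, 1968, 19: 482–487

[5] Green, J. W., and Gustin, W. Quasiconvex Sets[J]. Canadian Journal of Mathematics, 1950, 2: 489–507

[6] Starr, R. M. Quasi-Equilibria in Markets with Non-Convex Preferences[J]. Econometrica, 1969, 37: 25–38

[7] Pinch, R. G. E. a-Convexity[J]. Mathematical Proceedings of the Cambridge Philosophical Society, 1985, 97(1): 63–68

[8] Fenner, S., Green, F., and Homer, S. Fixed-Parameter Extrapolation and Aperiodic Order[J]. Discrete and Computational Geometry, 2026, 76(1): 1–74

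[9] Campbell, J. M. Pinch's Conjecture on a-Convexity. arXiv:2609.30771, 2026

[10] Näslund, M., and Russell, A. Extraction of Optimally Unbiased Bits from a Biased Source[J]. IEEE Transactions on Information Theory, 2000, 46(3): 1093–1103

[11] Garsia, A. M. Arithmetic Properties of Bernoulli Convolutions[J]. Transactions of the American Mathematical Society, 1962, 102: 409–432

[12] Sprindžuk, V. G. Mahler's Problem in Metric Number Theory[M]. Providence: American Mathematical Society, 1969

[13] Amou, M., and Bugeaud, Y. On Integer Polynomials with Multiple Roots[J]. Mathematika, 2007, 54: 83–92

[14] Gasbarri, C. Transcendental Liouville Inequalities on Projective Varieties. arXiv:1609.04262, 2016
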